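# Finite Width Acts as a Regularizer: ReLU Networks Fit First and Align Later at Any Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized two-layer ReLU network can fit a linear teacher exactly without aligning its neurons with the teacher. Existing proofs that unregularized training nevertheless prefers the aligned fits require a small initialization. We show that in high dimension this requirement is unnecessary. We consider Gaussian inputs, a large width $m$, dimension $d\ge m^{1+\gamma}$, and an i.i.d. initialization of any fixed scale. Up to times proportional to $m$, every neuron follows the gradient flow of a linear network with an explicit penalty of strength $1/m$. This holds for population gradient flow, and for batch-size-one SGD on one fixed dataset of polynomial size. The network first fits the teacher while the weights orthogonal to it stay in place. Much later, the penalty moves the mass of the hidden layer onto the teacher line, and it can switch off a positive fraction of the neurons. For output weights of equal magnitude we also reach infinite time: at every even width and every scale, gradient flow in sufficiently high dimension converges to an exact fit in which every neuron is arbitrarily close to its teacher pole.

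## 1 Introduction

When a network has more neurons than its target needs, the loss no longer determines the hidden layer. The simplest example is a linear teacher $y(X)=\theta_\star^\top X$, learned under the square loss by

$$f_\Psi(X)=\frac1m\sum_{j=1}^m a_j\,\sigma(w_j^\top X),\qquad \sigma=\mathrm{ReLU}.\tag{1}$$

Tsikouras et al. (2026) show that for $m\ge4$ this model has a continuum of non-aligned exact fits, all of them stationary. They also prove that SGD from a sufficiently small initialization brings every neuron close to a pole $\pm\theta_\star$ by a finite fitting time. The neurons turn while the network output is still negligible, as in the width-two analysis of Tinaz et al. (2026). Larger initializations and the later fate of the run are left open.

At a scale of order one there is no such early phase. In the infinite-width limit the model then trains as a linear network (Hajjar & Chizat, 2022), and nothing acts on the weights orthogonal to the teacher. This raises the question

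> *Is the preference for aligned representations an effect of small initialization, or of training itself?*

**Time changes the answer.** The infinite-width description holds on bounded time intervals. We follow the finite network for a time proportional to its width. On this scale a correction of size $1/m$ moves the neurons by a distance of order one, and we identify that correction exactly.

**Informal version of Theorems 1 and 2.** Initialize (1) at any fixed scale, with $m$ large and $d\ge m^{1+\gamma}$. Up to times proportional to $m$, unregularized SGD behaves, neuron by neuron, like gradient flow on

$$\text{(loss of the linear network)}\;+\;\frac1{m^2}\sum_{j=1}^m\frac{a_j^2\|w_j\|^2}{4\pi}\,(\psi_j-\sin\psi_j),\qquad \cos\psi_j=\cos^2\angle(w_j,\theta_\star).$$

The network fits the teacher by time $O(\log m)$ without aligning. At time $\tau m$, its mass-weighted squared angle to the teacher line is $O(\tau^{-1/2})$.

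**Why does finite width align?** Expand each neuron in Hermite polynomials of the coordinates orthogonal to the teacher. The terms of degree zero and one can be cancelled by a very small collective adjustment of all the neurons. The terms of higher degree are almost orthogonal across neurons when $d\gg m$, so no small adjustment cancels them. Each neuron therefore pays for its own higher-degree part, and this cost is the penalty above. It vanishes exactly when the neuron is silent or lies on the teacher line.

**Summary of contributions.**

- *An explicit finite-width regularizer.* We track every neuron up to times linear in the width, where the infinite-width description of the hidden layer fails (Theorem 1).
- *Alignment at every scale.* Fitting precedes alignment, which reverses the order found at small initialization. Alignment takes a time of order $m$ and can prune neurons (Theorem 2).
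- *Convergence of the whole run.* For equal output magnitudes, gradient flow in high dimension converges to a nearly aligned exact fit at every even width and every scale (Theorem 3).

## 2 Setup

**Teacher, model, and loss.** Let $X\sim N(0,I_d)$ and $\|\theta_\star\|=1$. Write $\Psi=((a_j,w_j))_{j\le m}$ and $\mathcal L(\Psi)=\frac12\mathbb E(f_\Psi(X)-y(X))^2$. These are the normalized coordinates of Tsikouras et al. (2026, Appendix F). Any other teacher norm or output normalization reduces to this one by rescaling the weights and time.

**The algorithms.** *Gradient flow* is $\dot\Psi=-m\nabla\mathcal L(\Psi)$. *SGD* draws $M$ Gaussian inputs once, independently of the initialization. At each step it samples one of them, $X$, uniformly with replacement and updates both layers simultaneously:

$$a_j\leftarrow a_j-\eta\,(f_\Psi-y)(X)\,\sigma(w_j^\top X),\qquad w_j\leftarrow w_j-\eta\,(f_\Psi-y)(X)\,a_j\mathbf 1_{\{w_j^\top X>0\}}X.$$

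Iterate $n$ is assigned the time $t=\eta n$.

**Polar notation.** Write $w=\alpha\theta_\star+b$ with $b\perp\theta_\star$. Put $\beta=\|b\|$, $r=\|w\|$, $x=\alpha/r$ and $\psi=\arccos(x^2)\in[0,\pi/2]$. We call $x$ the *latitude*. Neuron $j$ has mass $p_j=|a_j|r_j$, initial sign $s_j=\operatorname{sign}a_j(0)$, and angle $\theta_j\in[0,\pi/2]$ to the teacher line.

**Assumption 1 (Initialization).** Fix $r_0>0$ and $0\le A_0<A_1$. Let $\nu$ be a symmetric probability law on $\mathcal S=\{A_0\le|\ell|\le A_1\}$ whose density is bounded away from zero on $\mathcal S$. Independently over neurons and layers,

$$a_j(0)=\ell_j\sim\nu,\qquad w_j(0)\sim N(0,r_0^2I_d/d).$$

Uniform and truncated Gaussian output weights are included. The numbers $r_0$ and $A_1$ are arbitrary, and no balance between the layers or the signs is imposed. We write $\langle\cdot\rangle$ for the average over $\ell\sim\nu$.

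## 3 Joint SGD Follows a Penalized Linear Network

Attach three numbers $Y=(a,\alpha,\beta)$ to each label $\ell\in[-A_1,A_1]$, and define

$$U=\frac{a^2r^2}{4\pi}(\psi-\sin\psi),\qquad \mu=\frac{\langle a\alpha\rangle}2,\qquad \mathcal L_{\rm eff}=\frac{(1-\mu)^2}2+\frac{\langle U\rangle}m .$$

The first term of $\mathcal L_{\rm eff}$ is the loss of the linear predictor $\mu\,\theta_\star^\top X$. The *effective flow* is the $L^2(\nu)$ gradient flow of $\mathcal L_{\rm eff}$ from $Y(0;\ell)=(\ell,0,r_0)$. Use the slow time $\tau=t/m$, denote $d/d\tau$ by a prime, and put $\rho=m(1-\mu)/2$. The flow is $Y'=\rho\nabla(a\alpha)-\nabla U$, that is,

$$\begin{aligned}
a'&=\rho\alpha-\frac{ar^2}{2\pi}(\psi-\sin\psi),\\
\alpha'&=\rho a+\frac{a^2\alpha}{2\pi}\Bigl(2\tan\frac\psi2-\psi\Bigr),\\
\beta'&=-\frac{a^2\beta}{2\pi}\Bigl(\psi-\tan\frac\psi2\Bigr).
\end{aligned}\tag{2}$$

It is deterministic and does not depend on $d$.

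**Theorem 1 (Finite width acts as a regularizer).** *Fix $\nu,r_0$ as in Assumption 1, and fix $\gamma>0$ and $T\ge1$. There are $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $d\ge m^{1+\gamma}$. Run either gradient flow, or SGD with $M\ge dm^5$ and $\eta\le m^{-10}d^{-2}$. With probability at least $1-1/m$, at all times $0<t=\tau m\le Tm$ and for all $j$,*

$$\bigl|a_j(t)-a(\tau;\ell_j)\bigr|+\Bigl\|w_j(t)-\alpha(\tau;\ell_j)\,\theta_\star-\beta(\tau;\ell_j)\,\frac{w_j(0)}{r_0}\Bigr\|\le m^{-c},$$

$$\Bigl|\sqrt{\mathcal L(\Psi(t))}-\sqrt{\mathcal L_{\rm eff}(\tau)}\Bigr|\le \frac{m^{-c}}{\sqrt t}.$$

*Proof.* See Appendices B–D.

Thus (2) predicts the angle and the mass of each neuron from its initial output weight. For gradient flow, the first bound also holds for every odd target $y\in L^2$ with $\mathbb E[y(X)X]=\theta_\star$, since such a target changes $\mathcal L$ only by a constant.

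### 3.1 Proof sketch

In slow time, three forces act on a neuron: the right side of (2), cross-talk through the overlaps $b_i^\top b_j$, and a collective force generated by the low-degree residual $R$. The collective force carries a factor $m$, so a direct Grönwall argument loses $e^{Cm}$.

**Why the factor $m$ is harmless.** When we compare the network with (2), the leading contribution of the collective force has a favorable sign. What remains is bounded by the $C^2$ norm of a profile $\varphi$ that depends only on the latitude. It is therefore enough to show that $\int\|\varphi\|_{C^2}\,d\tau$ is small.

**Why the profile is small.** An energy estimate for $R$ shows that the collective force is small in mean square over the neurons. The latitudes of the neurons fill intervals, so the neurons sample $\varphi$ everywhere it matters. Since $\varphi$ is smooth, interpolation turns small sampled values into a small $C^2$ norm.

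**Why neurons do not pair up.** Two neurons of opposite sign could cancel each other's nonlinear parts away from the teacher line. We exclude this by viewing the transverse weights as the solution of a linear system whose large part is positive semidefinite.

## 4 SGD Fits then Aligns

**Theorem 2 (The selected representation).** *After adjusting $c$ and $m_0$, the following hold on the event of Theorem 1.*

*(a) Fitting comes first. For $1\le t\le Tm$, with $C$ independent of $m$ and $d$,*

$$\mathcal L(\Psi(t))\le Ce^{-ct}+m^{-c},\qquad \max_j\|b_j(t)-b_j(0)\|\le Ct/m+m^{-c}.$$

*(b) Alignment follows. At $t=\tau m$ with $1\le\tau\le T$,*

$$\frac1m\sum_jp_j\sin^2\theta_j\le\frac{4r_0}{\sqrt\tau},\qquad \mathcal L(\Psi(t))\le\frac{r_0^2}{\tau m}.$$

*Moreover, every neuron with $|a_j(0)|\ge r_0$ satisfies $\|b_j(t)\|\le3/\sqrt\tau$.*

*(c) Poles and pruning. Suppose that $A_1\le r_0$. At the same times,*

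$$\frac1m\sum_jp_j\bigl(1-\cos\angle(w_j,s_j\theta_\star)\bigr)\le\frac{4r_0}{\sqrt\tau},\qquad \frac1m\sum_jp_j\le2+\frac{4r_0}{\sqrt\tau}.$$

*There is also $\ell_*>0$, depending only on $\nu$ and $r_0$, such that every neuron with $|a_j(0)|\le\ell_*$ has $\theta_j\ge\pi/4$. These neurons together contribute at most $8r_0/\sqrt\tau$ to $\frac1m\sum_jp_j$.*

*Proof.* See Appendix E.

The horizon $T$ is arbitrary, so the alignment can be made as accurate as desired. By (a), it cannot occur at times $o(m)$. The limits of large width and long time therefore do not commute for the hidden layer.

The value $2$ in (c) is the least mass of any exact fit (Tsikouras et al., 2026, Proposition 2). SGD thus approaches the minimum-mass family even when it starts with far more mass than it needs. If $A_0=0$, a positive fraction of the neurons is switched off instead of being aligned, so the mass weighting in (b) cannot be dropped.

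## 5 Convergence at Every Even Width

The preceding results concern wide networks on a finite horizon. Both restrictions can be removed when the output weights have a common magnitude.

**Theorem 3 (The limit of the run).** *Let $m\ge2$ be even, and let $a_0,r_0,\varepsilon>0$ be arbitrary. Set $a_j(0)=s_ja_0$, with $m/2$ signs of each kind, and draw $w_j(0)\sim N(0,r_0^2I_d/d)$ independently. Define $a_\infty,\alpha_\infty>0$ by*

$$a_\infty\alpha_\infty=2,\qquad a_\infty^2-\alpha_\infty^2=a_0^2-r_0^2 .$$

*There are $c>0$ and $d_0$, depending on $(m,a_0,r_0,\varepsilon)$, such that for $d\ge d_0$, with probability at least $1-e^{-cd}$, gradient flow converges to an exact fit satisfying*

$$\max_j\bigl(|a_j(\infty)-s_ja_\infty|+\|w_j(\infty)-s_j\alpha_\infty\theta_\star\|\bigr)\le\varepsilon .$$

*Proof.* See Appendix F.

Here the scales may depend on $m$. For example, $a_0=r_0=m^{1/4}$ is the neural tangent scaling. Even from there, every hidden weight eventually turns through almost a right angle.

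## 6 Conclusion and Limitations

In high dimension, the preference for aligned representations does not depend on small initialization. At larger scales it is produced, slowly, by the part of each neuron that the other neurons cannot cancel.

Theorems 1 and 2 require bounded output weights and a width polynomially smaller than the dimension, and they stop at a fixed multiple of $m$. Their constants come partly from compactness and are not explicit. The exponents in $M$ and $\eta$ are not optimized. Theorem 3 concerns population gradient flow, has a non-explicit dimension threshold, and does not assert exact alignment. The small-initialization theorem of Tsikouras et al. is not subsumed, since it covers all widths and dimensions with a sample size independent of the width. Widths $m\gtrsim d$, and infinite time under Assumption 1, remain open.

## A Related Work

**Linear teachers and alignment.** The closest results are those of Tsikouras et al. (2026) and Tinaz et al. (2026). Like Boursier & Flammarion (2025), they use the early alignment that small initialization produces (Maennel et al., 2018). In other settings the objective itself favors alignment, as with a single ReLU teacher and positive output weights (Xu & Du, 2023) or margin maximization (Chizat & Bach, 2020). In our setting non-aligned global minimizers exist, so no alignment theorem can hold from every starting point.

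**Mean-field limits over long times.** Arnaboldi et al. (2023) and Berthier et al. (2023) reduce high-dimensional training to a few scalars per neuron, with errors that grow exponentially in time. We use coordinates of the same kind. Glasgow et al. (2025) and Glasgow & Bruna (2026) give conditions under which a finite network stays near its infinite-width limit for much longer, the latter at the level of outputs. Theorem 1 describes a regime in which the outputs stay close but the neurons do not.

**Slow phases.** Late drift of the parameters is known to result from label noise (Li et al., 2022) and from weight decay (Mousavi-Hosseini et al., 2023; Lyu et al., 2024). Neither is present here. Using dynamical mean-field theory, Montanari & Urbani (2025) also find a time scale of order $m$. There it is caused by overfitting a finite sample and it undoes feature learning, whereas ours occurs at the population level and creates alignment.

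**Techniques.** Step 3 of Appendix C is a modulated-energy argument in the spirit of Brenier (2000) and Serfaty (2020). Conservation of $a^2-r^2$ is the balance law of Du et al. (2018). The restriction to permutation-symmetric states in Appendix F goes back to Saad & Solla (1995).

## B The Effective Flow

In Appendices B–E, the constants $C,c>0$ depend only on $(\nu,r_0,\gamma,T)$, and $m$ is large in terms of these. For $0\le\psi\le\pi/2$,

$$0\le2\tan\tfrac\psi2-\psi\le\psi-\sin\psi\le1-\cos\psi,\qquad \psi-\sin\psi\ge\tfrac\psi3(1-\cos\psi),\qquad \psi-\tan\tfrac\psi2\ge\tfrac\psi3 .\tag{B.1}$$

The last bound follows from $\tan(\psi/2)\le2\psi/\pi$, and the others by comparing derivatives. We also use $1-\cos\psi=\beta^2/r^2$, which gives $\psi\ge\sqrt2\,\beta/r$.

**Lemma B.1 (A priori bounds).** *The flow (2) exists for all $\tau\ge0$ and satisfies $a^2-r^2=\ell^2-r_0^2$. On $[0,T]$,*

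$$|a|+|\alpha|\le C,\qquad r_0e^{-C\tau}\le\beta\le r_0,\qquad -C\le\rho\le C+\tfrac m2e^{-cm\tau}.$$

*In particular $\int_0^T|\rho|\le C$, $\ \tau|\rho|\le C$, and $\mu\ge c$ on $[1/m,T]$.*

*Proof.* While $\beta>0$, (2) is a locally Lipschitz equation in $C([-A_1,A_1];\mathbb R^3)$. The function $\beta$ is nonincreasing. Since $U$ is 2-homogeneous both in $a$ and in $(\alpha,\beta)$, the quantity $a^2-r^2$ is conserved. Put

$$N=\langle a^2+\alpha^2\rangle,\qquad J=\frac1{2\pi}\Bigl\langle a\alpha\Bigl[r^2(\psi-\sin\psi)-a^2\bigl(2\tan\tfrac\psi2-\psi\bigr)\Bigr]\Bigr\rangle .$$

Then $2\mu'=\rho N-J$, so

$$\rho'=-\tfrac m4(N\rho-J),\qquad\rho(0)=m/2.\tag{B.2}$$

By (B.1) and $a^2\le r^2+A_1^2$, both terms in the square bracket lie in $[0,r_0^2+A_1^2]$. Hence $|J|\le C_0N$ for a constant $C_0$, and $-C_0\le\rho\le m/2$. It follows that $0\le4\mu\le N$. Using (2) and (B.1),

$$N'\ge8\rho\mu-r_0^2\langle a^2\rangle/\pi\ge-CN.$$

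Since $N(0)=\langle\ell^2\rangle>0$, we get $N\ge c$ on $[0,T]$. Now (B.2) gives $\rho\le C_0+\frac m2e^{-cm\tau}$.

Next, $|\alpha|\le r\le|a|+r_0$ gives $|a|'\le|\rho|(|a|+r_0)$, so $a$ and $\alpha$ are bounded. Finally $(\log\beta)'\ge-a^2/4$. Because $|\rho|\le m/2$ at all times, the last two estimates also give global existence. ∎

**Lemma B.2 (Nondegeneracy).** *The functions $a,\alpha,x$ are odd in $\ell$, and $\beta$ is even. On $[0,T]$ we have $\|\partial_\ell Y\|\le C$ and $\|\partial_\ell Y'\|\le C(1+|\rho|)$. There is an integer $k_0\ge1$, independent of $m$, such that for all $\tau\in[1/m,T]$:*

1. *the interval $x(\tau;[A_0,A_1])$ has length at least $c$;*
2. *$\max_{\ell\in\mathcal J}|a(\tau;\ell)|\ge c|\mathcal J|^{k_0}$ for every interval $\mathcal J\subset\mathcal S$ of length at most $c$.*

*Proof.* Regard $\rho$ as given. The parities follow from uniqueness. By Lemma B.1, all trajectories stay in a compact subset of $\{\beta>0\}$ that does not depend on $m$. Both $\nabla U$ and $x$ extend holomorphically to a complex neighborhood of this set. There the vector field has Lipschitz constant $C(1+|\rho|)$, whose time integral is bounded. By Grönwall's inequality, $Y(\tau;\cdot)$ and $x(\tau;\cdot)$ extend to uniformly bounded holomorphic functions on one fixed connected complex neighborhood of $[-A_1,A_1]$. This gives the derivative bounds.

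By Montel's theorem, the family of these functions, over large $m$ and $\tau\in[1/m,T]$, has compact closure. Every member of the closure has $\langle arx\rangle\ge c$ and $x(0)=0$. Thus $a\not\equiv0$ and, by the identity theorem, $x$ is not constant on $[A_0,A_1]$. Compactness gives item 1.

Compactness also gives $k_0$ such that $\max_{k\le k_0}|\partial_\ell^ka(\tau;\ell)|\ge c$ for all $\ell\in\mathcal S$. Otherwise some limit would vanish to infinite order at a point. Taylor's formula and the equivalence of norms on polynomials of degree at most $k_0$ yield $\max_{\mathcal J}|a|\ge c|\mathcal J|^{k_0}-C|\mathcal J|^{k_0+1}$. This proves item 2. ∎

## C Trajectory Analysis up to Time $Tm$

### C.1 Splitting the kernel

By Cho & Saul (2009), $\mathbb E[\sigma(w^\top X)\sigma(\tilde w^\top X)]=r\tilde r\,K\bigl(x\tilde x+b^\top\tilde b/(r\tilde r)\bigr)$, where

$$K(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{2\pi}=\sum_nK_nu^n,\qquad q(u):=\frac{dK}{du}=\frac14+\frac{\arcsin u}{2\pi}=\sum_nq_nu^n .$$

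The coefficients are nonnegative and summable. Moreover $K_1=1/4$, and $K_n=0$ for odd $n\ge3$. Write the kernel as $\mathcal K_{\rm lo}+\mathcal K_{\rm hi}$, where

$$\mathcal K_{\rm lo}(w,\tilde w)=r\tilde rK(x\tilde x)+q(x\tilde x)\,b^\top\tilde b .$$

On the diagonal,

$$\mathcal K_{\rm hi}(w,w)=r^2\bigl[\tfrac12-K(x^2)-q(x^2)(1-x^2)\bigr]=\frac{r^2(\psi-\sin\psi)}{2\pi},$$

so $U=\frac12a^2\mathcal K_{\rm hi}(w,w)$. For a neuron $v=(a,w)$, define

$$F(v)=a\Bigl(\bigl(\sqrt{K_n}\,rx^n\bigr)_{n\ge0},\ \bigl(\sqrt{q_n}\,x^nb\bigr)_{n\ge0}\Bigr)\in\ell^2\oplus\ell^2(\mathbb R^d),$$

and denote the inner product of this Hilbert space by a dot. Then $F(v)\cdot F(\tilde v)=a\tilde a\,\mathcal K_{\rm lo}(w,\tilde w)$. Let $\zeta$ be the unit vector in coordinate $n=1$ of the first block. Since $\zeta\cdot F(v)=a\alpha/2=\mathbb E[y(X)\,a\sigma(w^\top X)]$, we obtain

$$\mathcal L=\frac12\Bigl\|\frac1m\sum_jF(v_j)-\zeta\Bigr\|^2+\frac1{m^2}\Bigl[\sum_jU(v_j)+\sum_{i<j}a_ia_j\mathcal K_{\rm hi}(w_i,w_j)\Bigr].\tag{C.1}$$

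With $\mu(\tau)$ taken from the effective flow, set

$$R=\frac1m\sum_jF(v_j)-\mu\zeta,\qquad P(v)=m\,R\cdot F(v)=a\bigl[r\varphi_0(x)+b^\top\varphi_1(x)\bigr].$$

The *profile* $\varphi=(\varphi_0,\varphi_1)$ is given by

$$\varphi_0(x)=\sum_ia_ir_iK(xx_i)-\frac{m\mu x}2,\qquad\varphi_1(x)=\sum_ia_iq(xx_i)\,b_i .$$

Its Taylor coefficients are the coordinates of $mR$ multiplied by $\sqrt{K_n}$ or $\sqrt{q_n}$. By Cauchy–Schwarz, on any fixed compact subset of $(-1,1)$,

$$\|\varphi^{(k)}(x)\|\le C_k\,m\|R\|\qquad(k\ge0).\tag{C.2}$$

Differentiating (C.1) gives the exact decomposition

$$-m^2\nabla_{v_j}\mathcal L=V(v_j)-g_j-\Gamma_j,\tag{C.3}$$

where

$$V=\rho\nabla(a\alpha)-\nabla U,\qquad g_j=\nabla P(v_j),\qquad \Gamma_j=\nabla_{v_j}\sum_{i\ne j}a_ia_j\mathcal K_{\rm hi}(w_i,w_j).$$

In $\nabla P$, the vector $R$ is held fixed.

### C.2 The initial event and the reference neurons

Put $\varepsilon=m^{-\min(\gamma/2,\,1/4)}$, so that $\sqrt{m/d}\le\varepsilon$. Let $B$ be the matrix with rows $b_j^\top$. Let $E$ be the polar factor of $B(0)$; its rows $e_j^\top$ are orthonormal and orthogonal to $\theta_\star$.

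We use two standard facts. The singular values of a standard Gaussian $m\times n$ matrix, $n\ge m$, lie within $\sqrt m+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). The empirical distribution function of $m$ samples is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2m\varepsilon^2}$ (Massart, 1990). Hence, with probability at least $1-e^{-\sqrt m}$, the second event holds for the labels $\ell_j$, and

$$\|B(0)-r_0E\|_{\rm op}+\max_j|\alpha_j(0)|\le C\varepsilon .$$

We work on this event from now on. For all $C^1$ functions $\chi_0:\mathcal S\to\mathbb R$ and $\chi_1:\mathcal S\to\mathbb R^d$,

$$\Bigl|\frac1m\sum_j\bigl(\chi_0(\ell_j)+e_j^\top\chi_1(\ell_j)\bigr)-\langle\chi_0\rangle\Bigr|\le C\varepsilon\bigl(\|\chi_0\|_{C^1}+\|\chi_1\|_{C^1}\bigr).\tag{C.4}$$

To see this, write each function, on each of the intervals $\pm[A_0,A_1]$, as an endpoint value plus the integral of its derivative. For $\chi_0$, use the bound on the distribution function. For $\chi_1$, use that every sum of distinct vectors $e_j$ has norm at most $\sqrt m$.

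The *reference neurons* are

$$\bar v_j=\bigl(a(\tau;\ell_j),\ \alpha(\tau;\ell_j)\theta_\star+\bar\beta_je_j\bigr),\qquad \bar\beta_j=\beta(\tau;\ell_j).$$

They solve $\bar v_j'=V(\bar v_j)$. By Lemma B.1, they stay at a distance at least $c$ from the complement of a fixed region $\Omega=\{|a|,\|w\|\le C,\ \|b\|\ge c\}$. On $\Omega$, the latitude is bounded away from $\pm1$, and $r,x,U$ have derivatives bounded independently of $d$.

### C.3 The tracking estimate

We allow a small perturbation of the flow, which will cover SGD.

**Proposition C.1 (Robust tracking).** *Let $T'\le T$. Suppose that an absolutely continuous path starts at the initialization and satisfies*

$$v_j'=-m^2\nabla_{v_j}\mathcal L+\xi_j,\qquad\|\xi_j\|\le1/m,$$

*almost everywhere on $[0,T']$. Then on $[0,T']$,*

$$\max_j\|v_j-\bar v_j\|\le C\varepsilon^{1/16},\qquad \bigl|\sqrt{\mathcal L}-\sqrt{\mathcal L_{\rm eff}}\bigr|\le C\varepsilon^{1/32}/\sqrt{m\tau}.$$

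*Proof.* Let $\mathbf 1_j$ be the $j$th basis vector of $\mathbb R^m$. Define

$$\delta_j=v_j-\bar v_j,\qquad z_j=Be_j-\bar\beta_j\mathbf 1_j,\qquad\omega_j^2=\sum_{i\ne j}(b_i^\top b_j)^2,$$

$$\Delta^2=\frac1m\sum_j\|\delta_j\|^2,\qquad\mathcal G^2=\frac1m\sum_j\|g_j\|^2 .$$

Put $h=\varepsilon^{1/(48k_0)}$. Let $I_\tau$ be the closed $h$-neighborhood of $x(\tau;\mathcal S)$, and let $\Phi(\tau)=\|\varphi\|_{C^2(I_\tau)}$. Let $[0,\tau_*]\subset[0,T']$ be the largest interval on which

$$\max_j\|\delta_j\|\le h^{k_0+1},\qquad\max_j\omega_j\le1,\qquad\int_0^\tau\Phi\le1 .\tag{H}$$

Initially $\|\delta_j\|$, $\|z_j\|$ and $\omega_j$ are $O(\varepsilon)$, so (H) holds strictly. We work on $[0,\tau_*]$ and improve all three bounds.

Under (H), the segment from $\bar v_j$ to $v_j$ lies in $\Omega$ and has its latitudes in $I_\tau$. Along this segment, $P$ and its first two derivatives are $O(\Phi)$, while $V$ and its derivative are $O(1+|\rho|)$.

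**Step 1 (cross-talk).** For $i\ne j$, the overlap $o_{ij}=b_i^\top b_j$ is $O(h)$. So the argument of $K$ stays in a compact subset of $(-1,1)$. By Taylor's formula, $a_ia_j\mathcal K_{\rm hi}(w_i,w_j)$ equals $o_{ij}^2$ times a smooth function of $(a_i,a_j,\alpha_i,\alpha_j,\beta_i^2,\beta_j^2,o_{ij})$ with bounded derivatives. Therefore

$$\Gamma_j=\Bigl(0,\sum_{i\ne j}W_{ij}b_i\Bigr)+O(\omega_j^2),\qquad W_{ij}=a_ia_j\Bigl[q\Bigl(x_ix_j+\frac{o_{ij}}{r_ir_j}\Bigr)-q(x_ix_j)\Bigr].$$

Here $|W_{ij}|\le C|o_{ij}|$, and the $b$-component of the $O(\omega_j^2)$ term is a multiple of $b_j$.

If the formula for $W_{ij}$ is also used on the diagonal, the resulting matrix is positive semidefinite. This follows from $q_n\ge0$, the binomial theorem and the Schur product theorem. Its diagonal entries are bounded. We set $W_{jj}=0$, and conclude that $W\succeq-CI$.

**Step 2 (the transverse system).** The $b$-component of $\nabla U(v)$ is $\lambda(v)b$, where $\lambda=a^2(\psi-\tan\frac\psi2)/(2\pi)$. The $b$-component of $g_j$ is $a_j\varphi_1(x_j)$ plus an $O(\Phi)$ multiple of $b_j$. Hence (C.3) gives

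$$B'=-(Q+W+\Lambda)B+\Xi,\tag{C.5}$$

where:

- $Q=(a_ia_jq(x_ix_j))_{i,j}$ is positive semidefinite, and row $j$ of $QB$ is $a_j\varphi_1(x_j)^\top$;
- $\Lambda$ is diagonal, with $\Lambda_{jj}=\lambda(v_j)+O(\Phi+\omega_j^2)$;
- $\|\Xi\|_{\rm op}\le m^{-1/2}\le\varepsilon$.

Thus $W+\Lambda\succeq-C(1+\Phi)I$. Applying Grönwall's inequality to $\|Bu\|$ for each fixed unit vector $u$ gives $\|B\|_{\rm op}\le C$.

Now $Bb_j=B(b_j-\bar\beta_je_j)+\bar\beta_jz_j+\bar\beta_j^2\mathbf 1_j$. Dropping coordinate $j$ and using Step 1,

$$\|\Gamma_j\|\le C\omega_j\le C\bigl(\|\delta_j\|+\|z_j\|\bigr).\tag{C.6}$$

Coordinate $i$ of $z_j$ is $(b_i-\bar\beta_ie_i)^\top e_j$. By Bessel's inequality, $\sum_j\|z_j\|^2\le m\Delta^2$. Hence $\frac1m\sum_j\|\Gamma_j\|^2\le C\Delta^2$.

**Step 3 (mean-square comparison).** By the parities in Lemma B.2, $\langle arx^n\rangle=0$ for even $n$. Also $K_n=0$ for odd $n\ge3$. So along the effective flow,

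$$\langle ar\varphi_0(x)\rangle=m\mu\,R\cdot\zeta .$$

This identity holds at every time for any fixed vector $R$, so it may be differentiated in time with $R$ frozen. Apply (C.4) to $\chi_0=ar\varphi_0(x)$ and $\chi_1=a\beta\varphi_1(x)$, and then to their time derivatives with $R$ frozen. By Lemma B.2,

$$\frac1m\sum_jP(\bar v_j)=m\mu\,R\cdot\zeta+O(\varepsilon\Phi),\tag{C.7}$$

$$\frac1m\sum_j\nabla P(\bar v_j)^\top V(\bar v_j)=m\mu'\,R\cdot\zeta+O\bigl(\varepsilon(1+|\rho|)\Phi\bigr).\tag{C.8}$$

On the other hand, $\frac1m\sum_jP(v_j)=m\|R\|^2+m\mu\,R\cdot\zeta$ exactly. Taylor's formula gives $\delta_j^\top g_j=P(v_j)-P(\bar v_j)+O(\Phi\|\delta_j\|^2)$. Averaging and using (C.7),

$$\frac1m\sum_j\delta_j^\top g_j=m\|R\|^2+O(\varepsilon\Phi+\Phi\Delta^2).$$

Since $\delta_j'=V(v_j)-V(\bar v_j)-g_j-\Gamma_j+\xi_j$, we obtain

$$\tfrac12(\Delta^2)'+m\|R\|^2\le C(1+|\rho|+\Phi)\Delta^2+C\varepsilon\Phi+\varepsilon^2 .$$

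By Lemma B.1, (H) and Grönwall's inequality,

$$\Delta^2(\tau)+\int_0^\tau m\|R\|^2\le C\varepsilon .\tag{C.9}$$

**Step 4 (the collective force is small on average).** By the definition of $R$,

$$\tfrac m2(\|R\|^2)'=\frac1m\sum_jg_j^\top\bigl(V(v_j)-g_j-\Gamma_j+\xi_j\bigr)-m\mu'\,R\cdot\zeta .$$

Replacing $\nabla P(v_j)^\top V(v_j)$ by its value at $\bar v_j$ costs $C(1+|\rho|)\Phi\Delta$ on average. Then (C.8) cancels the last term. The terms in $\Gamma_j$ and $\xi_j$ contribute at most $\frac12\mathcal G^2+C(\Delta^2+\varepsilon^2)$. With (C.9),

$$m(\|R\|^2)'+\mathcal G^2\le C\varepsilon+C\sqrt\varepsilon\,(1+|\rho|)\Phi .$$

Multiply by $\tau$ and integrate by parts. Using $\tau|\rho|\le C$, (H) and (C.9),

$$\tau\,m\|R(\tau)\|^2+\int_0^\tau s\,\mathcal G(s)^2\,ds\le C\sqrt\varepsilon .\tag{C.10}$$

**Step 5 (the neurons sample the profile).** Let $\tau\ge1/m$ and $x_*\in I_\tau$. Choose a label whose effective latitude is within $h$ of $x_*$, and an interval of length $h$ in $\mathcal S$ that contains this label. By Lemma B.2, this interval has a subinterval of length $ch^{k_0}$ on which $|a(\tau;\cdot)|\ge ch^{k_0}$.

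Let $\mathcal N$ be the set of neurons whose labels lie in that subinterval. The density bound and the initial event give

$$|\mathcal N|\ge m(ch^{k_0}-2\varepsilon)\ge cmh^{k_0}.$$

By (H), each $j\in\mathcal N$ has $|a_j|\ge ch^{k_0}$ and $|x_j-x_*|\le Ch$, and the segment between $x_j$ and $x_*$ lies in $I_\tau$.

The $b$-component of $g_j$ agrees with $a_j\varphi_1(x_j)$ up to a multiple of $b_j$. Splitting $\varphi_1(x_*)$ into its parts orthogonal and parallel to $b_j$ gives

$$\|\varphi_1(x_*)\|\le Ch^{-k_0}\|g_j\|+Ch\Phi+C|b_j^\top\varphi_1(x_*)|\qquad(j\in\mathcal N).$$

Take the root mean square over $\mathcal N$. Since $\|B\|_{\rm op}\le C$, the last term contributes at most $C|\mathcal N|^{-1/2}\|\varphi_1(x_*)\|$, which can be absorbed on the left. The first term contributes at most $Ch^{-3k_0/2}\mathcal G$. The $a$-component of $g_j$ is $r_j\varphi_0(x_j)+b_j^\top\varphi_1(x_j)$, so the same averaging then bounds $\varphi_0(x_*)$. Thus

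$$\sup_{I_\tau}\|\varphi\|\le Ch^{-2k_0}\mathcal G+Ch\Phi .\tag{C.11}$$

For $k\ge3$ and $\kappa\le1$, on an interval of length at least $\kappa$ we have the interpolation inequality

$$\|\varphi\|_{C^2}\le C_k\bigl(\kappa^{-2}\sup\|\varphi\|+\kappa^{k-2}\sup\|\varphi^{(k)}\|\bigr).$$

It follows from Taylor's formula for scalar functions, and extends to vector-valued functions by testing against unit vectors. By Lemma B.2, every component of $I_\tau$ has length at least $c$. Take $\kappa=h^{1/4}$. Since $h$ is a fixed negative power of $m$, there is $k$, independent of $m$, with $m\kappa^{k-2}\le\varepsilon$. As $\|R\|\le C$, (C.2) and (C.11) give

$$\Phi\le Ch^{-3k_0}\mathcal G+C\sqrt h\,\Phi+C\varepsilon .$$

The middle term is absorbed on the left, and $h^{-3k_0}=\varepsilon^{-1/16}$.

On $[0,1/m]$ we use $\Phi\le Cm\|R\|$ instead. Cauchy–Schwarz with (C.9) on that interval, and with (C.10) on the rest, gives

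$$\int_0^{\tau_*}\Phi\le C\sqrt\varepsilon+C\varepsilon^{-1/16}\varepsilon^{1/4}\sqrt{\log(mT)}\le\varepsilon^{1/8}.\tag{C.12}$$

**Step 6 (every neuron).** Let $S=\max_j\max(\|\delta_j\|,\|z_j\|)$. By Step 2, $S\le C$. From the equation for $\delta_j$, the bound $\|g_j\|\le C\Phi$, and (C.6),

$$(\|\delta_j\|^2)'\le C(1+|\rho|)S^2+C\Phi+\varepsilon^2 .$$

Put $u=Be_j=\bar\beta_j\mathbf 1_j+z_j$. Since $\bar\beta_j'=-\lambda(\bar v_j)\bar\beta_j$, (C.5) gives

$$z_j'=-Qu-(W+\Lambda)z_j-\bar\beta_j\bigl[W\mathbf 1_j+(\Lambda_{jj}-\lambda(\bar v_j))\mathbf 1_j\bigr]+\Xi e_j .$$

The square bracket has norm at most $C(S+\Phi)$. The matrix $Q$ is large, but

$$-z_j^\top Qu=-u^\top Qu+\bar\beta_j(Qu)_j\le\bar\beta_ja_j\,\varphi_1(x_j)^\top e_j\le C\Phi .$$

Hence $(\|z_j\|^2)'\le C(1+\Phi)S^2+C\Phi+\varepsilon^2$. Integrate both differential inequalities, take the maximum over $j$, and apply Grönwall's inequality with (C.12). This gives

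$$S\le C\varepsilon^{1/16}=Ch^{3k_0}.$$

Together with (C.6) and (C.12), this strictly improves every bound in (H). Therefore $\tau_*=T'$, and the first claim follows.

Finally, (C.1), Step 1 and (C.4) give

$$\mathcal L=\tfrac12\|R-(1-\mu)\zeta\|^2+\frac{\langle U\rangle+O(\varepsilon^{1/16})}m .$$

So $|\sqrt{\mathcal L}-\sqrt{\mathcal L_{\rm eff}}|\le\|R\|+C\varepsilon^{1/32}/\sqrt m$. The second claim now follows from (C.10). ∎

## D Single-Example SGD on a Fixed Dataset

*Proof of Theorem 1.* For gradient flow, apply Proposition C.1 with $\xi_j=0$, and note that $\|e_j-w_j(0)/r_0\|\le C\varepsilon$. The solution exists up to time $Tm$, because it stays in $\Omega^m$, where the gradient is locally Lipschitz.

For SGD, let $G(\Psi;X)$ be the single-example update direction, so that $\mathbb EG(\Psi;X)=m\nabla\mathcal L(\Psi)$. Let $\widehat G(\Psi)$ be its average over the dataset.

**The dataset.** We use Lemma 10 of Tinaz et al. (2026), in the form for strict gates derived by Tsikouras et al. (2026, Appendix F). It states that if $0<\iota<1/2$ and $M\ge Cd\iota^{-2}\log^2(1/\iota)$, then with probability at least $1-3e^{-cd}$ all the matrices

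$$\Sigma(w,\tilde w)=\frac1M\sum_{i\le M}X_iX_i^\top\mathbf 1_{\{w^\top X_i>0,\ \tilde w^\top X_i>0\}},\qquad w,\tilde w\ne0,$$

are within $5\iota$ of their expectations in operator norm. Take $\iota=m^{-9/4}$. Block $j$ of $\widehat G$ is $(w_j^\top D_j,\ a_jD_j)$, where

$$D_j=\frac1m\sum_ia_i\Sigma(w_j,w_i)w_i-\Sigma(w_j,w_j)\theta_\star .$$

So on $\Omega^m$, each block of $\widehat G-m\nabla\mathcal L$ has norm $O(m^{-9/4})$. The expectation of $\Sigma(w_j,w_i)w_i$ is

$$\frac{(\pi-\phi)\,w_i+(r_i/r_j)\sin\phi\;w_j}{2\pi},\qquad\phi=\angle(w_i,w_j).$$

Thus $m\nabla\mathcal L$ is bounded and $C$-Lipschitz near $\Omega^m$, for the maximum norm over neurons.

**The sampled indices.** Let $n_*$ be the smaller of $\lfloor Tm/\eta\rfloor$ and the first exit time from $\Omega^m$. With $X_{(k)}$ the example used at step $k$, define the martingale

$$Z_n=\eta\sum_{k<\min(n,n_*)}\bigl(G(\Psi_k;X_{(k)})-\widehat G(\Psi_k)\bigr).$$

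On $\Omega^m$ we have $\|G\|^2\le Cm\|X\|^4$. Hence $\mathbb E\|Z_n\|^2\le C\eta m^2d^2$. By Doob's inequality, $\sup_n\|Z_n\|\le m^{-3}$ with probability at least $1-C\eta m^8d^2\ge1-Cm^{-2}$.

**Transfer.** The sequence $\widetilde\Psi_n=\Psi_n+Z_n$ satisfies $\widetilde\Psi_{n+1}=\widetilde\Psi_n-\eta\widehat G(\Psi_n)$ for $n<n_*$. Its linear interpolation therefore solves the gradient flow equation in time $t$, with an error of at most $C(m^{-9/4}+m^{-3}+\eta)\le m^{-2}$ per neuron. In slow time this error is at most $1/m$.

Proposition C.1 thus applies up to step $n_*$. In particular $\Psi_{n_*}\in\Omega^m$, so no exit occurs. Passing from $\widetilde\Psi_n$ to $\Psi_n$ changes each neuron, and $\sqrt{\mathcal L}$, by $O(m^{-3})$. The failure probabilities sum to less than $1/m$. ∎

## E Alignment and Pruning

*Proof of Theorem 2.* The functions $p$, $p\sin^2\theta=|a|\beta^2/r$ and $|a|\alpha$ are Lipschitz on $\Omega$. Also (C.4) extends to Lipschitz functions. By Theorem 1, it therefore suffices to prove the corresponding bounds for the effective flow, with strictly smaller numerical constants.

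**(a)** Lemma B.1 gives $|1-\mu|\le e^{-ct}+C/m$, $\ \langle U\rangle\le C$, and $0\le r_0-\beta\le Ct/m$.

**(b)** By (2) and (B.1), $\alpha\,\partial_\alpha U\le0$. Euler's identity then gives $\beta\,\partial_\beta U\ge2U$, so $(\beta^2)'\le-4U$. Hence

$$\int_0^\infty\langle U\rangle\,d\tau\le r_0^2/4 .$$

The energy $m\mathcal L_{\rm eff}=2\rho^2/m+\langle U\rangle$ is nonincreasing, and $|\rho|\le C$ on $[1/2,T]$. Averaging the energy over $[\tau/2,\tau]$ gives

$$\langle U\rangle\le m\mathcal L_{\rm eff}(\tau)\le\frac{r_0^2}{2\tau}+\frac Cm .$$

This proves the loss bound. By (B.1), $U\ge\frac{\sqrt2}{12\pi}p^2\sin^3\theta\ge\frac1{27}p^2\sin^4\theta$. Therefore

$$\langle p\sin^2\theta\rangle\le\sqrt{27\langle U\rangle}\le3.7\,r_0/\sqrt\tau .$$

If $|\ell|\ge r_0$, then $a^2\ge r^2\ge r\beta$. So (2) and (B.1) give $\beta'\le-\frac{\sqrt2}{6\pi}\beta^3$, and $\beta\le2.6/\sqrt\tau$.

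**(c)** Now $a^2\le r^2$ for every label. While $\rho>0$, the pair $(a,\alpha)$ solves a linear system with positive off-diagonal coefficients, so both coordinates keep the sign of $\ell$. Then $J\ge0$ by (B.1), and (B.2) shows that $\rho$ cannot reach zero. Thus $\mu\le1$ and $\operatorname{sign}(\ell)\,x=\cos\theta$ at all times. Both displayed bounds follow from (b) and

$$\langle p\rangle-2\mu=\langle p(1-\cos\theta)\rangle\le\langle p\sin^2\theta\rangle .$$

In the rest of the proof, constants do not depend on $T$ or $\gamma$. We first show that $\int_0^\infty\rho\le C$. On $[0,1]$ this is Lemma B.1. For $\tau\ge1$, monotonicity of the energy gives $\mu\ge1/2$, so $\langle\alpha^2\rangle'\ge4\rho\mu\ge2\rho$. Also $|a|\ge|\alpha|-r_0$ gives $\langle\alpha^2\rangle-r_0\langle|\alpha|\rangle\le2\mu\le2$. Thus $\langle\alpha^2\rangle$ is bounded, which proves the claim.

By symmetry, take $\ell\ge0$. While $\beta\ge r_0/2$ and $a+\alpha$ is below a sufficiently small constant, (2) gives

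$$(a+\alpha)'\le\rho(a+\alpha)-ca .$$

Hence $a+\alpha+c\int_0^\tau a\le C\ell$, and $\log(r_0/\beta)\le\frac14\int_0^\tau a^2\le C\ell^2$. If $\ell\le\ell_*$ with $\ell_*$ small, both conditions therefore persist forever, and $\tan\theta=\beta/\alpha\ge2$. The corresponding neurons of the network have $\sin^2\theta_j\ge1/2$, so (b) bounds their mass. ∎

## F Convergence for Equal Output Magnitudes

*Proof of Theorem 3.* Let $m=2n$. We first start from $w_j(0)=r_0e_j$, where $\theta_\star,e_1,\dots,e_m$ are orthonormal. The flow stays in their span, which we identify with $\mathbb R^{m+1}$.

**Step 1 (symmetry).** Put $u_j=s_jw_j$. Since $\sigma(u)=(u+|u|)/2$, and odd and even functions are orthogonal,

$$\mathcal L=\frac12\Bigl\|\frac1{2m}\sum_j(s_ja_j)u_j-\theta_\star\Bigr\|^2+\frac1{8m^2}\,\mathbb E\Bigl(\sum_js_j\,(s_ja_j)\,|u_j^\top X|\Bigr)^2 .$$

Take any permutation of the indices that preserves or exchanges the two sign classes. Apply it to the pairs $(s_ja_j,u_j)$, together with the orthogonal map that fixes $\theta_\star$ and permutes the vectors $s_je_j$ accordingly. This operation preserves both the loss and the initial point.

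By uniqueness, as long as no $w_j$ vanishes, we have $s_ja_j=a$ and $u_j=u+z_j$. Here the mean $u$ lies in the plane spanned by $\theta_\star$ and $\sum_js_je_j$. The vectors $z_j$ are orthogonal to this plane and sum to zero. All $u_j$ have the same norm $r$. Their cosines take one value $c_1$ within a class and one value $c_2$ across classes. With $k(c)=\frac2\pi(\sqrt{1-c^2}+c\arcsin c)$,

$$\mathcal L=\tfrac12\|au/2-\theta_\star\|^2+a^2H,\qquad H=\frac{r^2}{8m}\bigl[1+(n-1)k(c_1)-nk(c_2)\bigr]\ge0 .$$

**Step 2 (shrinking $z$ lowers the loss).** We claim that

$$\frac d{d\lambda}H(u,\lambda z)\Big|_{\lambda=1}>0\qquad\text{whenever }u\ne0\text{ and }z\ne0.\tag{F.1}$$

Put $\kappa=\|u\|^2/r^2\in(0,1)$. Under this scaling, $r^2$ has derivative $2r^2(1-\kappa)$, and each cosine $c$ has derivative $-2\kappa(1-c)$. So the left side of (F.1) equals

$$\frac{r^2}{2\pi m}\bigl[\chi(1)+(n-1)\chi(c_1)-n\chi(c_2)\bigr],\qquad\chi(c)=(1-\kappa)\sqrt{1-c^2}+(c-\kappa)\arcsin c .$$

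The derivative of $\chi$ is $\arcsin c-\kappa\sqrt{(1-c)/(1+c)}$, so $\chi$ is strictly convex.

The two class means of the $z_j$ are opposite. Write their squared norm as $Dr^2$, with $0\le D\le1-\kappa$. Then

$$c_2=\kappa-D,\qquad \frac{1+(n-1)c_1}n=\kappa+D .$$

By Jensen's inequality, the square bracket is at least $n[\chi(\kappa+D)-\chi(\kappa-D)]$. If $D=0$, then $n\ge2$ and $c_1<1$, so Jensen's inequality is strict and (F.1) follows.

If $D>0$, write $\kappa\pm D=\sin(\phi\pm\omega)$ with $\phi,\omega>0$ and $\phi+\omega\le\pi/2$. Then $D=\cos\phi\sin\omega$ and $\kappa=\sin\phi\cos\omega\ge\sin^2\phi$. Therefore

$$\chi(\kappa+D)-\chi(\kappa-D)=2\sin\omega\,\bigl[\phi\cos\phi-(1-\kappa)\sin\phi\bigr]\ge2\sin\omega\cos\phi\,(\phi-\sin\phi\cos\phi)>0 .$$

This proves (F.1).

**Step 3 (the symmetric trajectory converges).** At fixed $z$, the derivative of $r^2k(c)$ with respect to $\|u\|^2$ is $k(c)+\frac2\pi(1-c)\arcsin c$, which is bounded. Hence $\alpha=\theta_\star^\top u$ satisfies

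$$\dot a=\tfrac12\alpha-\bigl(\tfrac14\|u\|^2+2H\bigr)a,\qquad\dot\alpha=\tfrac12a-\varsigma(t)\,a^2\alpha,\tag{F.2}$$

with $\varsigma$ bounded. Thus $a>0$ and $\alpha>0$ for all $t>0$, and no $w_j$ vanishes.

By (F.1), $\sum_j\|z_j\|^2$ is nonincreasing. The loss bounds $a\|u\|$, and $a^2-r^2$ is conserved. So the trajectory is bounded. The gradient is continuous on the symmetric subspace, including at $r=0$, and it is square-integrable in time. Hence every limit point is critical, and all limit points have the same loss.

Consider a critical point with $a\ne0$. It has $u\ne0$ by (F.2), and then $z=0$ by (F.1). There $H$ attains its minimum value zero, so $au=2\theta_\star$ and the loss is zero. A critical point with $a=0$ has $\alpha=0$ and loss $1/2$.

If the limit points were of the second kind, then $(a,\alpha)\to(0,0)$. But (F.2) would then make $\alpha$ eventually increasing, which is impossible since $\alpha>0$. So they are of the first kind, and the conservation law leaves only one. The trajectory converges to

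$$\Psi_\infty=\bigl((s_ja_\infty,\ s_j\alpha_\infty\theta_\star)\bigr)_{j\le m}.$$

**Step 4 (Gaussian initialization).** Near $\Psi_\infty$, the loss for weights in $\mathbb R^{m+1}$ is $C^1$. It is also subanalytic, being built from semialgebraic operations and $\arccos$ on $[-1,1]$. The Łojasiewicz gradient inequality for such functions (Kurdyka, 1998) gives $c>0$ and $\vartheta\in[0,1)$ with $\|\nabla\mathcal L\|\ge c\mathcal L^\vartheta$ wherever $\mathcal L>0$ in a neighborhood of $\Psi_\infty$.

In that neighborhood, $\frac d{dt}\mathcal L^{1-\vartheta}\le-c(1-\vartheta)\|\dot\Psi\|$. A trajectory that starts sufficiently close to $\Psi_\infty$ therefore has arbitrarily small total length. It stays in the neighborhood and converges to a zero of $\mathcal L$ that satisfies the bound in the theorem.

The trajectory of Step 3 comes this close to $\Psi_\infty$ at a finite time, and the gradient is locally Lipschitz along it. By continuous dependence, so does every trajectory that starts within some $\delta=\delta(m,a_0,r_0,\varepsilon)>0$ of the orthogonal initialization.

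For the Gaussian initialization, choose the frame $(e_j)$ as in Section C.2. The flow stays in the span of $\theta_\star$ and this frame. For large $d$, the singular-value bound and a Gaussian tail bound for the $\alpha_j(0)$ place the initialization within $\delta$ of the orthogonal one with probability at least $1-e^{-cd}$. ∎
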